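\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Proof of the Rate of Convergence of the EM Algorithm
for High-Dimensional Mixed Linear Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Ma, Cai and Li showed that an $\ell_1$-penalized EM algorithm estimates the two
sparse vectors of a mixed linear regression at the rate $\sqrt{s\log p\log n/n}$, when
neither the mixing proportion nor the design covariance is known. We give a short,
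self-contained proof. Each update is a function of a single weighted moment matrix. A
pointwise bound on the posterior probability of the wrong label shows both that this
matrix has small bias and that it is the second moment matrix of a sub-Gaussian sample.
The basic inequality for the Lasso then gives the rate. Only textbook tools are used.
The argument needs no upper bound on the regression vectors and no sparsity of the
starting point, and it allows the penalty to be held constant over the iterations.

\bigskip
\noindent\emph{KEYWORDS}: EM algorithm, Lasso, local convergence, mixture of regressions
\end{abstract}

\section{INTRODUCTION}

Mixed linear regression (MLR) describes a population made up of unlabeled groups, each
with its own linear relation between the response and the covariates. When the covariates
outnumber the observations, it is commonly fitted by an EM algorithm whose M-step is a
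weighted Lasso. The weights depend on the responses and on the previous estimate, so the
usual Lasso theory does not apply directly.

We observe $n$ independent copies of a pair $(x,y)$ with
\begin{equation}\label{model}
y=x^\top\beta_z^*+\epsilon,\qquad x\sim N_p(0,\Sigma),\quad \epsilon\sim N(0,\sigma^2),
\quad \Pro(z=1)=1-\Pro(z=2)=\omega^*.
\end{equation}
Here $x$, $\epsilon$ and the hidden label $z$ are independent. The noise level $\sigma>0$
is known, while $\Sigma$, $\omega^*$ and the $s$-sparse vectors $\beta_1^*,\beta_2^*$ are
not. Theorem~1 of \citet{ZMCL}, on which the rest of that paper rests, states that the
penalized EM algorithm has $\ell_2$ error of order $\sqrt{s\log p\log n/n}$. Our purpose
is to prove this theorem as directly as possible.

\subsection{Related Works}

\citet{BWY} analyzed EM by separating a contraction at the population level from a
sampling error, and we keep this separation. For the symmetric model
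($\beta_2^*=-\beta_1^*$, $\omega^*=1/2$, $\Sigma=I$), high-dimensional versions were given
by \citet{WGNL} and \citet{YC}. The latter introduced the recursive choice of penalty used
below, and we follow them in measuring the sampling error of the score at the true
parameter in the $\ell_\infty$ norm. \citet{CMZ} treated sparse Gaussian mixtures with
unknown weights and covariance. \citet{ZMCL} treated model \eqref{model}. Their proof is
deferred to a supplement that we have not seen, so our comparison of methods is with the
two closest published analyses.

\citet{WZM} studied model \eqref{model} with a group Lasso penalty. They handle the harder
situation in which every iteration reuses the whole sample, and obtain a rate larger by
$\sqrt{\log n}$ for bounded regression vectors and an initial error lying in a sparsity
cone. They prove contraction and concentration bounds for each of three statistics: the
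mean weight, the weighted cross moment and the weighted Gram matrix.

\citet{KC} studied unpenalized EM with several components in low dimensions, and obtained
errors that do not grow with the separation. Building on \citet{BWY}, they compare the gap
between the regression lines with the noise and with the current fitting error. Our
Lemma~\ref{lem:label} rests on the same comparison. They implement it by partitioning the
sample space into good and bad events with tuned thresholds. They then give separate
arguments for large and small errors, bound the weighted Gram matrix separately, and prove
concentration event by event.

\subsection{Main Contributions}

The proof is shortened in three ways.
\begin{enumerate}
\item One pointwise estimate (Lemma~\ref{lem:label}) replaces the partition into events.
It gives the population contraction by H\"older's inequality. It also shows that the
weighted residuals are sub-Gaussian with a norm free of the separation, so that
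Bernstein's inequality applies as it stands.
\item The new mixing proportion, the score and the Gram matrix are blocks of one matrix.
Estimating that matrix controls all three, including the restricted eigenvalue.
\item No sparsity cone is fixed in advance, and the penalty is not matched to the current
error divided by $\sqrt s$. As a by-product, the theorem holds for a constant penalty
chosen without knowing $s$.
\end{enumerate}
The remaining steps are standard and are written out in full. They are the basic
inequality for the Lasso \citep{BRT}, a curvature bound with an $\ell_1$ tolerance
\citep{RWY}, and an argument by nets and sorted blocks \citep{CRT,LW}.

\subsection{Organization and Notation}

We write $\|\cdot\|_q$ for vector norms, $\|\cdot\|_{\rm op}$ for the spectral norm and
$e_j$ for the coordinate vectors. A unit vector has $\ell_2$ norm one. For a parameter
$\theta=(\omega,\beta_1,\beta_2)$, put $\omega_1=\omega$, $\omega_2=1-\omega$ and
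\[
d(\theta)=\|\beta_1-\beta_1^*\|_2+\|\beta_2-\beta_2^*\|_2+\sigma|\omega-\omega^*|,
\qquad \Delta=\|\beta_1^*-\beta_2^*\|_2 .
\]
We assume throughout that $p\ge2$, $s\ge1$, $\Delta>0$ and, for constants $M\ge1$ and $w>0$,
\begin{equation}\label{space}
M^{-1}I\preceq\Sigma\preceq MI,\qquad 2w\le\omega^*\le1-2w,\qquad
\|\beta_1^*\|_0,\ \|\beta_2^*\|_0\le s .
\end{equation}
The letter $C$ denotes constants, not always the same, that depend only on $(M,w)$.

We use the following facts from \citet[Chapters 2 and 4]{V}. The sub-Gaussian norm
satisfies $\|X\|_{L^q}\le C\sqrt q\,\|X\|_{\psi_2}$ for $q\ge1$. The unit sphere of $\R^j$
has a $1/4$-net of at most $9^j$ points. If $(X_i,Y_i)$, $i\le m$, are independent copies
of $(X,Y)$ and $t>0$, then by Bernstein's inequality, with probability at least $1-2e^{-t}$,
\begin{equation}\label{bern}
\Big|\frac1m\sum_{i=1}^mX_iY_i-\E XY\Big|
\le C\|X\|_{\psi_2}\|Y\|_{\psi_2}\Big(\sqrt{\frac tm}+\frac tm\Big).
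\end{equation}

Section~\ref{sec:rate} states the algorithm and the theorem. Section~\ref{sec:step}
analyzes one iteration, Section~\ref{sec:disc} comments on the scope of the argument, and
Section~\ref{sec:proofs} contains all the proofs.

\section{ESTIMATION BY THE PENALIZED EM ALGORITHM}\label{sec:rate}

\subsection{The Algorithm}

Under a parameter $\theta$, the posterior probability of label $k\in\{1,2\}$ is
\[
\gamma_{k,\theta}(x,y)=
\frac{\omega_k\exp\{-(y-x^\top\beta_k)^2/(2\sigma^2)\}}
{\sum_{l=1}^2\omega_l\exp\{-(y-x^\top\beta_l)^2/(2\sigma^2)\}} .
\]
Given a batch of $m$ observations and a penalty $\lambda>0$, one iteration maps $\theta$
to $\theta^+$, where
\begin{equation}\label{update}
\begin{aligned}
\omega^+&=\frac1m\sum_{i=1}^m\gamma_{1,\theta}(x_i,y_i),\\
\beta_k^+&\in\argmin_{\beta\in\R^p}\ \frac1{2m}\sum_{i=1}^m\gamma_{k,\theta}(x_i,y_i)
(y_i-x_i^\top\beta)^2+\lambda\|\beta\|_1,\qquad k=1,2 .
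\end{aligned}
\end{equation}
Ties are broken by any fixed measurable rule. We write $\mu=\sqrt{(\log p)/m}$.

\begin{algo}[\citealp{ZMCL}]\label{alg}
Choose $\theta^{(0)}$, $\lambda_0\ge0$, $\kappa\in(0,1)$ and $C_\lambda>0$, and form $T$
disjoint batches of size $m=\lfloor n/T\rfloor$. For $t=0,\dots,T-1$, obtain
$\theta^{(t+1)}$ by applying \eqref{update} to $\theta^{(t)}$, using batch $t+1$ and the
penalty $\lambda_{t+1}=\kappa\lambda_t+C_\lambda\mu$.
\end{algo}

\subsection{Rate of Convergence}

Let $\Delta^*=\{(\beta_1^*-\beta_2^*)^\top\Sigma^{-1}(\beta_1^*-\beta_2^*)\}^{1/2}$. The
starting point is deterministic, or independent of the batches. The conditions of
\citet{ZMCL} are, for constants $c_l,c_s>0$,
\begin{itemize}
\item[(A1)] $\|\beta_1^{(0)}-\beta_1^*\|_2+\|\beta_2^{(0)}-\beta_2^*\|_2
+|\omega^{(0)}-\omega^*|\le\min\{\omega^*/2,\,(1-\omega^*)/2,\,c_l\Delta^*\}$;
\item[(A2)] $(\Delta^*)^2\ge c_s$.
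\end{itemize}

\begin{theorem}\label{thm:main}
Fix $\sigma>0$, $\kappa\in(0,1)$ and $R\ge0$, and let $0\le\lambda_0\le R/\sqrt s$. There
is a constant $C_1=C_1(M,w,\kappa)$ with the following property. Suppose that
\eqref{space}, (A1) and (A2) hold, with any $c_l>0$ and with $c_s\ge C_1(1+\sigma+R)^2$,
and fix $C_\lambda\ge C_1(1+\sigma)$. Suppose that $p\ge n$ and $s\log p\log n/n\to0$, and
take $T\asymp\log n$ with $\kappa^T\le n^{-1/2}$. Then for all large $n$, with probability
at least $1-p^{-1}$, the output of Algorithm~\ref{alg} satisfies
\[
\|\beta_1^{(T)}-\beta_1^*\|_2+\|\beta_2^{(T)}-\beta_2^*\|_2+\sigma|\omega^{(T)}-\omega^*|
\lesssim\sqrt{\frac{s\log p\,\log n}{n}} .
\]
The implied constant does not depend on $n$, $p$, $s$, $\beta_1^*$ or $\beta_2^*$.
\end{theorem}

\begin{remark}
\citet{ZMCL} leave $\lambda_0$ unspecified. The range above includes the customary choice,
a multiple of the initial error divided by $\sqrt s$. For $R>0$ and large $n$ it also
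includes $\lambda_0=C_\lambda\mu/(1-\kappa)$, which makes the penalty constant. As in
their Section~3, we take $T\asymp\log n$, and we read the sample size in the M-step and in
the penalty as that of one batch. Inequality \eqref{final} shows the dependence on $T$.
The high-dimensional assumption $p\ge n$ is used only through $p\ge T$.
\end{remark}

\begin{remark}
The original statement prints its condition on the constants as
$c_l\ge C(\omega^*,M,c_l)$, with $\sigma$ suppressed. We read the left side as $c_s$, and
we have made the independence of $\theta^{(0)}$ explicit. Both are needed. Let $\Sigma=I$,
$\omega^*=0.55$ and $\omega^{(0)}=1/2$. If $\beta_1^{(0)}$ and $\beta_2^{(0)}$ have the
same fitted values on the first batch, then all weights equal $1/2$. Hence
$\beta_1^{(t)}=\beta_2^{(t)}$ for every $t\ge1$, and the error is at least $\Delta$.

This happens for $\beta_1^*=e_1/10$ and $\beta_2^*=\beta_1^{(0)}=\beta_2^{(0)}=0$, which
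satisfy (A1) and (A2) with $c_s=0.01$ and every $c_l\ge3/2$. It also happens, for any
fixed $\Delta$, at the data-dependent start
$\beta_1^{(0)}=\beta_1^*-P(\beta_1^*-\beta_2^*)$, $\beta_2^{(0)}=\beta_2^*$, where $P$
projects onto the span of the covariates in the first batch. Here
$\E\|\beta_1^{(0)}-\beta_1^*\|_2^2=\Delta^2m/p\to0$, so (A1) holds with probability
tending to one if $c_l\Delta>0.05$.
\end{remark}

\section{ANALYSIS OF ONE ITERATION}\label{sec:step}

\subsection{The Weighted Moment Matrix}\label{sec:matrix}

Dividing $y$, $\lambda$ and all regression vectors by $\sigma$ commutes with
\eqref{update} and divides $d(\theta)$ and $\Delta$ by $\sigma$. In this subsection we
therefore take $\sigma=1$. Fix a nonrandom $\theta$ with $w\le\omega\le1-w$, and write
\[
d=d(\theta),\qquad b=\max\{1,d\},\qquad r_k=y-x^\top\beta_k,\qquad r_k^*=y-x^\top\beta_k^* .
\]
Append the scaled true residual and a constant to the covariates, and define
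\[
\xi_k=(x^\top,\ r_k^*/b,\ 1)^\top\in\R^{p+2},\qquad
\widehat G_k=\frac1m\sum_{i=1}^m\gamma_{k,\theta}(x_i,y_i)\,\xi_{k,i}\xi_{k,i}^\top ,
\]
where $\xi_{k,i}$ is $\xi_k$ evaluated at observation $i$. Identify $h\in\R^p$ with
$(h^\top,0,0)^\top$. Then $\omega^+$ is the last diagonal entry of $\widehat G_1$, and the
quadratic loss in \eqref{update} at $\beta=\beta_k^*+h$ is
\begin{equation}\label{loss}
\tfrac12\,(be_{p+1}-h)^\top\widehat G_k\,(be_{p+1}-h).
\end{equation}
The target for $\widehat G_k$ is explicit. Since $\gamma_{k,\theta^*}=\Pro(z=k\mid x,y)$,
and $r_k^*=\epsilon$ when $z=k$,
\begin{equation}\label{target}
G_k:=\E[\gamma_{k,\theta^*}\xi_k\xi_k^\top]=\E[1\{z=k\}\xi_k\xi_k^\top]
=\omega_k^*\operatorname{diag}(\Sigma,\,b^{-2},\,1).
\end{equation}

To compare $\widehat G_k$ with $G_k$, let $\bar z=3-z$ be the wrong label, and let
$q=\gamma_{\bar z,\theta}(x,y)$ and $q^*=\gamma_{\bar z,\theta^*}(x,y)$ be the weights it
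receives. Define
\[
\begin{aligned}
U&=|\omega-\omega^*|+|r_1-r_1^*|+|r_2-r_2^*|,&\qquad W&=1+|\epsilon|+U,\\
D&=|x^\top(\beta_1^*-\beta_2^*)|,& A&=1+D/W .
\end{aligned}
\]
Thus $A$ is large when the gap $D$ between the two lines dominates the noise and the
fitting error.

\begin{lemma}\label{lem:label}
For every value of $(x,\epsilon,z)$ and for $k=1,2$,
\[
|r_k^*|\le AW,\qquad q\le CA^{-4},\qquad |q-q^*|\le CA^{-3}\min\{1,UW\}.
\]
\end{lemma}

A residual can be $A$ times larger than $W$, but the weight attached to it then pays for
that factor. This has two consequences.

\begin{lemma}\label{lem:bias}
For $k=1,2$ and every unit vector $v\in\R^{p+2}$,
\[
\big\|\sqrt{\gamma_{k,\theta}}\;v^\top\xi_k\big\|_{\psi_2}\le C,
\qquad\text{and}\qquad
\|\E\widehat G_k-G_k\|_{\rm op}\le C\Big(\frac b\Delta\Big)^{1/4}\frac db .
\]
\end{lemma}

By the first bound, $\widehat G_k$ is the second moment matrix of independent sub-Gaussian
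vectors, and it obeys the usual deviation inequality.

\begin{lemma}\label{lem:dev}
With probability at least $1-p^{-2}$,
\[
|u^\top(\widehat G_k-\E\widehat G_k)v|\le C\mu\ell
\]
for $k=1,2$ and all unit vectors $u,v\in\R^{p+2}$ with
$\ell:=\max\{\|u\|_1,\|v\|_1\}\le1/\mu$.
\end{lemma}

\subsection{Contraction of the Error}

Lemmas~\ref{lem:bias} and~\ref{lem:dev} yield a finite-sample bound for one iteration,
which we state for general $\sigma$. Theorem~\ref{thm:main} follows from it by induction.

\begin{theorem}\label{thm:step}
Let $C_0=9M/w$. For every $\kappa\in(0,1)$ there is $K=K(M,w,\kappa)\ge1$ with the
following property. Let $\theta$ be nonrandom with $w\le\omega\le1-w$, put
$b=\max\{\sigma,d(\theta)\}$, and suppose that
\begin{equation}\label{cond}
\Delta\ge Kb,\qquad \lambda\ge Kb\mu,\qquad K\sqrt s\,\mu\le1 .
\end{equation}
Then, with probability at least $1-p^{-2}$, the update \eqref{update} satisfies
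$w\le\omega^+\le1-w$ and
\[
d(\theta^+)\le\frac\kappa2\,d(\theta)+C_0\sqrt s\,\lambda .
\]
\end{theorem}

\section{DISCUSSION}\label{sec:disc}

Theorem~\ref{thm:step} applies in a ball of radius proportional to $\Delta$, which for
large $\Delta$ is much wider than the one in (A1). Normality of $x$ is used only through
$\E x=0$, $\|v^\top x\|_{\psi_2}\le C\|v\|_2$ and $\Pro(D\le\tau)\le C\tau/\Delta$. Both
theorems therefore hold for any design with these three properties and a covariance matrix
as in \eqref{space}.

Sample splitting is part of Algorithm~\ref{alg}, and the proof uses it once, to treat the
current iterate as fixed. We do not recover the result of \citet{WZM} without splitting.
The confidence intervals and tests of \citet{ZMCL}, which take the estimation theorem as
an input, are also outside the scope of this paper.

\section{PROOFS}\label{sec:proofs}

We deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:step}, deduce
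Theorem~\ref{thm:step} from the lemmas, and then prove the lemmas.

\subsection{Proof of Theorem~\ref{thm:main}}

Take $K$ from Theorem~\ref{thm:step}, and put $C_1=M(3C_0K)^2$ and $a=1+\sigma$. By (A2),
$\Delta\ge\sqrt{c_s/M}\ge3C_0K(a+R)$. We have
$\lambda_t\le\kappa^t\lambda_0+C_\lambda\mu/(1-\kappa)$ and $\sqrt s\,\mu\to0$. So for
large $n$, $2C_0K\sqrt s\,\mu\le\kappa$ and $\sqrt s\,\lambda_t\le R+1$ for all $t$. We
show by induction that, with probability at least $1-tp^{-2}$,
\begin{equation}\label{ind}
w\le\omega^{(t)}\le1-w,\qquad d(\theta^{(t)})\le\kappa^ta+2C_0\sqrt s\,\lambda_t .
\end{equation}
For $t=0$ this follows from (A1). If \eqref{ind} holds at $t$, then
$b=\max\{\sigma,d(\theta^{(t)})\}\le a+2C_0\sqrt s\,\lambda_t$, so
\[
Kb\le3C_0K(a+R)\le\Delta,\qquad Kb\mu\le C_\lambda\mu+\kappa\lambda_t=\lambda_{t+1}.
\]
Thus \eqref{cond} holds. Batch $t+1$ is independent of $\theta^{(t)}$, so
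Theorem~\ref{thm:step} applies conditionally on $\theta^{(t)}$. With conditional
probability at least $1-p^{-2}$, it gives $w\le\omega^{(t+1)}\le1-w$ and
\[
d(\theta^{(t+1)})\le\kappa^{t+1}a+C_0\sqrt s\,(\kappa\lambda_t+\lambda_{t+1})
\le\kappa^{t+1}a+2C_0\sqrt s\,\lambda_{t+1}.
\]
This completes the induction. Hence, with probability at least $1-Tp^{-2}\ge1-p^{-1}$,
\begin{equation}\label{final}
d(\theta^{(T)})\le\kappa^T(a+2C_0R)+\frac{2C_0C_\lambda}{1-\kappa}
\sqrt{\frac{s\log p}{\lfloor n/T\rfloor}} .
\end{equation}
The theorem follows because $\kappa^T\le n^{-1/2}$ and $T\asymp\log n$. \qed

\subsection{Proof of Theorem~\ref{thm:step}}

Rescale to $\sigma=1$ as in Section~\ref{sec:matrix}, and work on the event of
Lemma~\ref{lem:dev}. Write $\widehat G_k=G_k+B_k+F_k$, where $B_k=\E\widehat G_k-G_k$.
Lemma~\ref{lem:bias}, and Lemma~\ref{lem:dev} applied to coordinate vectors, give
\begin{equation}\label{BF}
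\|B_k\|_{\rm op}\le\rho d/b\le\rho,\qquad \max_{i,j}|(F_k)_{ij}|\le C\mu,
\qquad\text{where }\rho=CK^{-1/4}.
\end{equation}
We take $K$ large enough, in terms of $(M,w,\kappa)$, for each inequality below. Since
$\mu\le\min\{1,\lambda\}/K$, the last diagonal entry of $\widehat G_1$ satisfies
\begin{equation}\label{omega}
|\omega^+-\omega^*|\le\rho d/b+C\mu\le\min\{w,\ \rho d+\lambda\}.
\end{equation}
In particular $w\le\omega^+\le1-w$.

Fix $k$ and let $h=\beta_k^+-\beta_k^*$. We may assume $h\ne0$. Sparsity gives
$\|\beta_k^*\|_1-\|\beta_k^+\|_1\le2\sqrt s\|h\|_2-\|h\|_1$. Comparing the objective in
\eqref{update} at $\beta_k^+$ and at $\beta_k^*$, and using \eqref{loss}, we get
\[
h^\top\widehat G_kh\le2b\,e_{p+1}^\top\widehat G_kh+4\sqrt s\,\lambda\|h\|_2-2\lambda\|h\|_1 .
\]
By \eqref{target}, $e_{p+1}^\top G_kh=0$. By \eqref{BF}, the first term on the right is
therefore at most $2\rho d\|h\|_2+2Cb\mu\|h\|_1$. As $2Cb\mu\le\lambda$,
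\begin{equation}\label{basic}
h^\top\widehat G_kh+\lambda\|h\|_1\le(2\rho d+4\sqrt s\,\lambda)\|h\|_2 .
\end{equation}
Both terms on the left are nonnegative, and we use each in turn. The second shows that
$\ell=\|h\|_1/\|h\|_2$ satisfies
\[
\mu\ell\le2\rho d\mu/\lambda+4\sqrt s\,\mu\le6/K\le1 .
\]
Lemma~\ref{lem:dev} thus applies with $u=v=h/\|h\|_2$. Together with \eqref{target} and
\eqref{BF}, it gives
\[
h^\top\widehat G_kh\ge\Big(\frac{2w}M-\rho-\frac{6C}K\Big)\|h\|_2^2\ge\frac wM\|h\|_2^2 .
\]
The first term of \eqref{basic} now yields $\|h\|_2\le(M/w)(2\rho d+4\sqrt s\,\lambda)$.
Summing over $k$ and adding \eqref{omega}, we obtain
$d(\theta^+)\le C_0(\rho d+\sqrt s\,\lambda)$. Finally $C_0\rho\le\kappa/2$ for large $K$.
\qed

\subsection{Proof of Lemma~\ref{lem:label}}

We have $r_z^*=\epsilon$, $|r_{\bar z}^*-\epsilon|=D=(A-1)W$ and $|r_k-r_k^*|\le U$. Hence
\[
|r_z|\le W,\qquad (A-2)W\le|r_{\bar z}|\le AW,
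\]
and the same bounds hold for $r_z^*$ and $r_{\bar z}^*$. This includes the first claim.
Next, $q=f(L)$, where
\[
f(t)=\frac1{1+e^t},\qquad
L=\log\frac{\omega_z}{\omega_{\bar z}}+\frac{r_{\bar z}^2-r_z^2}2 ,
\]
and likewise $q^*=f(L^*)$. If $A\ge3$, then since $W\ge1$,
\[
\max\{q,q^*\}\le w^{-1}\exp\Big\{-\frac{(A-2)^2-1}2\Big\}\le CA^{-4}.
\]
If $A<3$, the bound $CA^{-4}$ is trivial. This proves the second claim. For the third,
factor the differences of squares to get
\[
|L-L^*|\le C|\omega-\omega^*|+AW\big(|r_1-r_1^*|+|r_2-r_2^*|\big)\le CAUW .
\]
The function $f$ is positive and decreasing, with $|f'|\le f$. Therefore
\[
|q-q^*|\le\max\{q,q^*\}\,\min\{1,|L-L^*|\}\le CA^{-3}\min\{1,UW\}.
\]
This completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:bias}}

Let $V=|\sum_{j\le p}v_j\,e_j^\top x|+W/b+1$. Since
$r_k-r_k^*=x^\top(\beta_k^*-\beta_k)$, the triangle inequality gives
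\[
\|U\|_{\psi_2}\le Cd,\qquad \|W\|_{\psi_2}\le Cb,\qquad \|V\|_{\psi_2}\le C .
\]
By Lemma~\ref{lem:label}, $|v^\top\xi_k|\le AV$ always. If $z\ne k$, then
$\gamma_{k,\theta}=q\le CA^{-4}$. If $z=k$, then $r_k^*=\epsilon$ and $|v^\top\xi_k|\le V$.
In both cases $\sqrt{\gamma_{k,\theta}}\,|v^\top\xi_k|\le CV$, which proves the first
bound.

For the second, note that $|\gamma_{k,\theta}-\gamma_{k,\theta^*}|=|q-q^*|$. By
\eqref{target}, Lemma~\ref{lem:label} and H\"older's inequality,
\[
|v^\top(\E\widehat G_k-G_k)v|\le\E\big[|q-q^*|A^2V^2\big]
\le C\,\|A^{-1}\|_{L^2}\,\|V^2\|_{L^4}\,\|\min\{1,UW\}\|_{L^4}.
\]
The middle norm is at most $C$. The last is at most $\min\{1,Cdb\}\le Cd/b$, because $b$
equals $1$ or $d$. For the first, $A^{-2}\le A^{-1}\le1\{D\le\tau\}+W/\tau$ for any
$\tau>0$, and $D$ is the absolute value of a normal variable with variance at least
$\Delta^2/M$. Taking $\tau=\sqrt{b\Delta}$ gives
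\[
\E A^{-2}\le C\tau/\Delta+Cb/\tau\le C\sqrt{b/\Delta}.
\]
Since $\E\widehat G_k-G_k$ is symmetric, maximizing over $v$ finishes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:dev}}

Fix $k$ and let $F=\widehat G_k-\E\widehat G_k$. For $1\le j\le p+2$, let $\phi_j$ be the
maximum of $|u^\top Fv|$ over $j$-sparse unit vectors $u,v$. Choose a $1/4$-net of the unit
sphere on each set of $j$ coordinates, with at most $\{9(p+2)\}^j\le p^{6j}$ points in
all. Replacing $u$ and $v$ by nearby net points on the same sets of coordinates changes
$u^\top Fv$ by at most $\phi_j/2$. So $\phi_j$ is at most twice the maximum over pairs of
net points.

Apply \eqref{bern} to each such pair, with $X=\sqrt{\gamma_{k,\theta}}\,u^\top\xi_k$,
$Y=\sqrt{\gamma_{k,\theta}}\,v^\top\xi_k$ and $t=17j\log p$. By Lemma~\ref{lem:bias},
\[
\phi_j\le C(\sqrt j\,\mu+j\mu^2)\qquad\text{for all } j,
\]
except on an event of probability at most $\sum_{j\ge1}2p^{12j-17j}\le p^{-3}$. The two
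values of $k$ together cost at most $p^{-2}$.

Now take $u,v,\ell$ as in the statement and let $j=\lceil\ell^2\rceil$. Since
$1\le\ell^2\le p+2$, we have $j\le\min\{2\ell^2,p+2\}$. Sort the coordinates of $u$ by
decreasing magnitude and cut $u$ into consecutive blocks $u^{1},u^{2},\dots$ of size $j$,
the last possibly shorter. Each entry of $u^{i+1}$ is at most $\|u^{i}\|_1/j$ in
magnitude, so
\[
\sum_i\|u^{i}\|_2\le1+\|u\|_1/\sqrt j\le2 .
\]
Do the same for $v$. By bilinearity and $\mu\ell\le1$, we conclude that
$|u^\top Fv|\le4\phi_j\le C\mu\ell$. \qed

\end{document}
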